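# Ensemble Kalman Forecasts Compete With Bayes on Every Sequence: Sharp Regret Bounds at Finite Ensemble Size

Claude

*Autonomous unpublished manuscript*

## Abstract

On any observation sequence, the log loss of the Kalman filter exceeds the penalized loss of the best state trajectory by an amount that does not depend on the data. In high dimension one runs the ensemble Kalman filter instead, which stores $N$ simulated states in place of a covariance matrix. We prove that the guarantee survives for every time-varying linear model, with no stability, observability or conditioning assumptions. With explicit inflation factors and $N\gtrsim r$, the expected regret against the Kalman filter on any fixed sequence is $O(r\,d_{\rm eff}/N)$, up to an exceptional event and a remainder that decay exponentially in $r$. Here $d_{\rm eff}$ is the effective dimension of the whole regression problem. Up to a logarithmic term, $r$ counts the directions in which the inflated filter is both uncertain and informed by later data. For $N$ above a constant multiple of the state dimension, there is no exceptional event and no remainder. We also show that without inflation the worst-case regret is infinite, and we give a lower bound that matches our rate model by model as $N\to\infty$.

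## 1 Introduction

A Bayesian forecaster with a Gaussian prior is useful even when its model is wrong. On every data sequence, its log loss equals the best penalized loss in hindsight plus a log-determinant (Vovk, 2001; Azoury & Warmuth, 2001; Kakade et al., 2005). When the prior is a linear dynamical system, this forecaster is the Kalman filter.

The Kalman filter stores a $d\times d$ covariance, which is out of reach for large state dimension $d$. The standard substitute is the ensemble Kalman filter (EnKF), which uses the sample covariance of $N\ll d$ simulated states (Evensen, 1994; Tippett et al., 2003), usually after inflating their spread (Anderson & Anderson, 1999). Why small ensembles suffice, and which effective dimension they must exceed, are long-standing questions (Majda & Tong, 2018).

Existing answers need additional structure. Majda & Tong (2018) bound the error of a filter with a spectral projection step, for uniformly observable models that generate the data. Al-Ghattas et al. (2024) give dimension-free bounds for a resampled filter, with constants that grow with time and depend on the observations. Del Moral et al. (2026) obtain time-uniform fluctuation estimates in the regime $N>d$. Cheng et al. (2026) prove time-uniform accuracy with small ensembles for hyperbolic, detectable systems. To our knowledge, it has remained open whether the EnKF inherits the Kalman filter's guarantee on individual sequences.

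General tools from online learning do not answer this question. Sketched kernel forecasters retain logarithmic-determinant regret when the sketch is about as large as the effective dimension $d_{\rm eff}$ of the entire sequence (Calandriello et al., 2017; Jézéquel et al., 2019). For a system driven by fresh noise, $d_{\rm eff}$ typically grows linearly with the horizon, while the ensemble stays fixed.

In this work we show that the EnKF does inherit the guarantee, and we determine the cost. We first identify the filter with exact Gaussian process regression under a random kernel (Proposition 3.1). We then show that explicit inflation factors make the inverse of its covariance a supermartingale. This gives a regret bound with absolute constants on every sequence (Theorem 4.1). Finally, we prove that inflation is necessary (Theorem 5.1) and that the rate is sharp (Theorem 5.2).

## 2 Preliminaries

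### 2.1 State-Space Models and Gaussian Forecasters

**The model.** For $t=1,\dots,T$, let
$$x_t=A_tx_{t-1}+w_t,\qquad y_t=H_tx_t+v_t,\tag{1}$$
with $x_0=0\in\mathbb R^d$ and independent noises $w_t\sim\mathcal N(0,Q_t)$ and $v_t\sim\mathcal N(0,I)$. The matrices $A_t$, $H_t$ and $Q_t\succeq0$ are arbitrary. Any positive definite observation covariance reduces to $I$ by rescaling.

Stack the observations into $y\in\mathbb R^n$. Let $O_t\in\mathbb R^{n\times d}$ have $s$-th block $H_sA_s\cdots A_{t+1}$ for $s\ge t$, and zero for $s<t$. Under the model,
$$y\sim\mathcal N(0,I+K),\qquad K=\sum_tO_tQ_tO_t^\top .$$
The model only defines the forecasters. Unless stated otherwise, $y$ is an arbitrary fixed vector.

**Forecasters.** Any positive semidefinite (PSD) matrices $C_1,\dots,C_T$ define a forecaster. Starting from $m_1=0$, it predicts $\mathcal N(H_tm_t,\Omega_t)$ for $y_t$, where
$$\Omega_t=I+H_tC_tH_t^\top,\quad L_t=A_{t+1}C_tH_t^\top\Omega_t^{-1},\quad m_{t+1}=A_{t+1}m_t+L_t(y_t-H_tm_t).\tag{2}$$
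We set $A_{T+1}=0$ and $O_{T+1}=0$. Define $U_1\equiv0$ and
$$U_{t+1}(C)=A_{t+1}\big(C-CH_t^\top(I+H_tCH_t^\top)^{-1}H_tC\big)A_{t+1}^\top .$$
The Kalman filter takes $C_t=P_t$, where $P_t=U_t(P_{t-1})+Q_t$. Its total log loss is $\frac12(\mathcal L(y)+\mathcal I+n\log2\pi)$, with
$$\mathcal I=\log\det(I+K),\qquad \mathcal L(y)=y^\top(I+K)^{-1}y=\min_u\sum_t\big(|y_t-H_tx_t|^2+|u_t|^2\big).$$
The minimum runs over all trajectories $x_t=A_tx_{t-1}+Q_t^{1/2}u_t$.

**The ensemble filter.** The square-root EnKF stores a matrix $X_t\in\mathbb R^{d\times N}$ of deviations from the mean and uses $C_t=X_tX_t^\top$ in (2). With $M_1=0$, it evolves as
$$X_t=\sqrt{\kappa_t}\,M_t+\sqrt{\rho_t/N}\;Q_t^{1/2}G_t,\qquad M_{t+1}=A_{t+1}X_t\big(I+X_t^\top H_t^\top H_tX_t\big)^{-1/2}.\tag{3}$$
The $G_t$ are independent $d\times N$ standard Gaussian matrices, and $\mathcal F_t=\sigma(G_1,\dots,G_t)$. This is the usual filter with $N+1$ members and centered model noise, written in an orthonormal basis of the centered vectors.

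The *inflation factors* $\kappa_t,\rho_t\ge1$ act on the propagated deviations and on the fresh noise. They are bounded and $\mathcal F_{t-1}$-measurable, and they do not depend on $y$. Since $M_tM_t^\top=U_t(C_{t-1})$, the covariance $C_t$ has two natural companions:
$$C_t^\circ=U_t(C_{t-1})+Q_t,\qquad B_t=\mathbb E[C_t\mid\mathcal F_{t-1}]=\kappa_tU_t(C_{t-1})+\rho_tQ_t .$$
The first is what an exact Kalman step would produce from $C_{t-1}$.

**Regret.** We write $\operatorname{Reg}(y)$ for the total log loss of the EnKF on $y$ minus that of the Kalman filter.

### 2.2 Degrees of Freedom

The information that $y_t,\dots,y_T$ carry about $x_t$ is
$$J_t=O_t^\top\Big(I+\sum_{s>t}O_sQ_sO_s^\top\Big)^{-1}O_t .$$
For PSD $C$, let
$$J_t[C]=J_t^{1/2}\big(I+J_t^{1/2}CJ_t^{1/2}\big)^{-1}J_t^{1/2},\qquad \operatorname{Df}_t(C)=\operatorname{tr}\big(CJ_t[C]\big).$$
In the PSD order, $J_t[C]$ decreases with $C$ and $\operatorname{Df}_t(C)\le d$ increases. Our bounds use
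$$D_t=\operatorname{Df}_t(P_t),\qquad a_t=\operatorname{tr}\big(Q_tJ_t[P_t]\big),\qquad b_t=\operatorname{Df}_t(Q_t),$$
which satisfy $a_t\le b_t\le D_t$.

The number $D_t$ is the sum of the squared canonical correlations between $x_t$ and $(y_t,\dots,y_T)$, given the earlier observations. It counts the degrees of freedom that are *unresolved* at time $t$. The numbers $a_t$ and $b_t$ count those that *arrive* at time $t$. We show in Appendix A that
$$\sum_ta_t=d_{\rm eff}:=\operatorname{tr}K(I+K)^{-1},\qquad \sum_tb_t\le\mathcal I.\tag{4}$$
None of these numbers depends on the coordinates chosen for the state.

## 3 The Ensemble Filter Is Regression With a Random Kernel

**Proposition 3.1.** *For any PSD sequence $(C_t)$, the product of the predictive densities (2) is the density of $\mathcal N(0,I+\hat K)$, where $I+\hat K\succ0$ and*
$$\hat K=K+\sum_tO_t(C_t-C_t^\circ)O_t^\top .$$

The proof is in Appendix A. The matrix $\hat K$ may be indefinite, and its rank may far exceed $N$. The proposition gives
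$$\operatorname{Reg}(y)=\tfrac12\,y^\top\big[(I+\hat K)^{-1}-(I+K)^{-1}\big]y+\tfrac12\big[\log\det(I+\hat K)-\mathcal I\big].\tag{5}$$
A bound that is uniform in $y$ therefore requires a one-sided matrix inequality for $\mathbb E(I+\hat K)^{-1}$. The next lemma supplies one for a single sampling step.

**Lemma 3.2** (Sampling acts as deflation). *Let $X=M+\Sigma^{1/2}G/\sqrt N$, with $M$ and $\Sigma\succeq0$ fixed and $G$ standard Gaussian with $N$ columns. Put*
$$S=XX^\top,\quad B=MM^\top+\Sigma,\quad k=\operatorname{tr}B(I+B)^{-1},\quad b=\operatorname{tr}\Sigma(I+B)^{-1}.$$

*(i) $\mathbb E\det(I+S)\le\det(I+B)$.*

*(ii) There is an absolute constant $c_0$ such that, if $N\ge c_0(k+1)$, then*
$$\mathbb E(I+S)^{-1}\preceq\Big(I+\big(1-\tfrac{3b}{N}\big)MM^\top+\big(1-\tfrac{3(k+2)}{2N}\big)\Sigma\Big)^{-1}.$$

The proof is in Appendix B. Note that the old deviations $M$ are deflated only in proportion to the *fresh* degrees of freedom $b$. A step that adds little noise thus needs little inflation of $M$. This is why the regret will scale with $d_{\rm eff}$ rather than with $T$.

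## 4 Inflated Ensembles Compete With Bayes

We choose the inflation to cancel the deflation in Lemma 3.2. Fix deterministic numbers $r_t\ge2$ and $\bar\beta_t\in[b_t,r_t]$, and set
$$\kappa_t=(1-4\beta_t/N)^{-1},\qquad \rho_t=(1-4r_t/N)^{-1}.\tag{6}$$
We consider two rules for $\beta_t$, each with a weight $\omega_t$ that enters the bound.

- The *fixed rule* takes $\beta_t=\bar\beta_t$, with $\omega_t=\bar\beta_t$.
- The *adaptive rule* takes $\beta_t=\operatorname{tr}(Q_tJ_t[C_t^\circ])\le b_t$, with $\omega_t=a_t$.

Inflation enlarges the filter's uncertainty. We account for this through the deterministic quantities
$$\bar\kappa_t=(1-4\bar\beta_t/N)^{-1},\qquad \bar P_t=\bar\kappa_tU_t(\bar P_{t-1})+Q_t,\qquad \bar D_t=\operatorname{Df}_t(\bar P_t).$$
We have $\bar D_t\le d$, and $\bar D_t\to D_t$ as $N\to\infty$.

**Theorem 4.1** (Regret on every sequence). *There is an absolute constant $c$ such that the following holds for every model (1), either rule, and every $N\ge c\max_tr_t$. Let $\mathcal G$ be the event that $\operatorname{Df}_t(B_t)\le r_t$ for all $t$. This event does not depend on $y$. Let $\delta=1-\mathbb P(\mathcal G)$.*

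*(a) $\delta\le\sum_te^{3\bar D_t-r_t}$. If $r_t\ge d$ for all $t$, then $\delta=0$.*

*(b) $\mathbb E\big[\mathbf 1_{\mathcal G}(I+\hat K)^{-1}\big]\preceq(I+K)^{-1}$.*

*(c) If $\delta\le1/2$, then for every $y\in\mathbb R^n$,*
$$\mathbb E[\operatorname{Reg}(y)\mid\mathcal G]\le\frac{11}{N}\sum_tr_t\,\omega_t+\delta\big(1+\mathcal L(y)\big).\tag{7}$$

The proof is in Appendix C. We record some consequences.

*Remark 4.2.* Take $r_t=r$ and $\bar\beta_t=b_t$. By (4), the main term of (7) equals $11\,r\,d_{\rm eff}/N$ under the adaptive rule and is at most $11\,r\,\mathcal I/N$ under the fixed rule. Any $r\ge3\max_t\bar D_t+\log(T/\delta_0)$ gives $\delta\le\delta_0$.

*Remark 4.3.* With $r=\max(d,2)$ and $N\ge cr$, the adaptive rule satisfies the unconditional bound
$$\sup_y\mathbb E\operatorname{Reg}(y)\le 11\,r\,d_{\rm eff}/N$$
at every horizon, however unstable the model is. For smaller $r$, one can divide the reported predictive covariances by $1-\delta_0$, where $\delta\le\delta_0\le1/2$. By (5) and (b), this replaces $\delta\mathcal L(y)$ in (7) by $\delta_0n$, which again is uniform in $y$.

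*Remark 4.4.* The theorem also covers the EnKF with centered perturbed observations, under the fixed rule with $\bar\beta_t=r_t$ (see the end of Appendix C). The two factors in (6) then coincide, and the main term is $11\sum_tr_t^2/N$.

Point predictions inherit the usual guarantee of online ridge regression, now against arbitrary trajectories.

**Corollary 4.5.** *In Theorem 4.1, take $r_t=r$ and $\bar\beta_t=b_t$, and suppose $\delta\le1/2$. Let the observations be scalars in $[-1,1]$, and let $\hat y_t$ be $H_tm_t$ clipped to $[-1,1]$. Then*
$$\mathbb E\Big[\sum_t(y_t-\hat y_t)^2\,\Big|\,\mathcal G\Big]\le(1+2\delta)\,\mathcal L(y)+4\Big(1+\frac{22r}{N}\Big)\mathcal I+8\delta .$$

## 5 Inflation Is Necessary and the Rate Is Sharp

In contrast with Remark 4.3, no ensemble size gives a uniform bound for the uninflated filter.

**Theorem 5.1.** *Suppose $K\ne0$ and $\kappa_t=\rho_t=1$ for all $t$. Then $\sup_y\mathbb E\operatorname{Reg}(y)=\infty$ for every $N$.*

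The main term of (7) is needed even when the model is correct.

**Theorem 5.2** (Matching lower bounds). *Let $y$ be drawn from (1), independently of the ensemble.*

*(a) Fix any model and let $N\to\infty$. Suppose each inflation factor is uniformly within $O(1/N)$ of a deterministic number that tends to 1. Then, for any events $\mathcal G_N\in\mathcal F_T$ with $\mathbb P(\mathcal G_N)\to1$,*
$$\liminf_{N\to\infty}N\,\mathbb E[\operatorname{Reg}(y)\mid\mathcal G_N]\ge\frac14\sum_ta_tD_t .$$
*Conversely, the adaptive rule with $r_t=D_t+2$ and $\bar\beta_t=b_t$ has $\mathbb P(\mathcal G)\to1$ and*
$$\limsup_{N\to\infty}N\,\mathbb E[\operatorname{Reg}(y)\mid\mathcal G]\le11\sum_ta_t(D_t+2).$$

*(b) Let $A_t=0$ and $Q_t=H_t=I_d$, so that $D_t=D=d/2$ and $d_{\rm eff}=dT/2$. For every $T$, every $N\ge d$ and all inflation factors, $\mathbb E\operatorname{Reg}(y)\ge c'D\,d_{\rm eff}/N$, where $c'>0$ is absolute.*

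Both theorems are proved in Appendix D.

*Remark 5.3.* For every model with $D_t\ge1$, part (a) determines the leading coefficient of the regret up to an absolute factor. Together with (7), it shows that the main term on adversarial data has the same order as on data from the model.

## 6 When Small Ensembles Are Near-Optimal

### 6.1 Comparison With Static Random Features

The same $N$ noise sequences could be used to simulate $N$ complete trajectories, followed by Bayesian regression on these random features. That forecaster is the case $T=1$, $Q_1=K$, $H_1=I$ of (3), for which $a_1=D_1=d_{\rm eff}$. By Theorem 5.2(a), its regret has order $d_{\rm eff}^2/N$ for large $N$ when $d_{\rm eff}\geq1$. The EnKF replaces one factor of $d_{\rm eff}$ by the number of degrees of freedom unresolved at a single time. When $d_{\rm eff}\propto T$ and $D_t$ is bounded, this saves a factor of order $T$.

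### 6.2 Dissipative Systems With a Few Unstable Modes

The fixed rule needs only upper bounds on $b_t$ and $\bar D_t$. These are often available without knowing the future matrices.

**Corollary 6.1.** *Suppose that in some coordinates, possibly time-dependent and unknown, the state splits as $(x',x'')$ with $x'\in\mathbb R^j$ and each $A_t$ block diagonal. Suppose that the blocks belonging to $x''$ satisfy*
$$\|A_t''\|^2\le1-\alpha,\qquad \|H_t''\|\le1,\qquad \operatorname{tr}Q_t''\le\tau$$
*for some $\alpha\in(0,1]$. Nothing is assumed about the blocks of $x'$. For $\delta_0\le1/2$, put*
$$\beta=j+\tau/\alpha,\qquad r=2+3j+6\tau/\alpha^2+\log(T/\delta_0).$$
*If $N\ge\max(cr,8\beta/\alpha)$, then the fixed rule with $\bar\beta_t=\beta$ and $r_t=r$ has $\delta\le\delta_0$ and*
$$\mathbb E[\operatorname{Reg}(y)\mid\mathcal G]\le 11\,r\beta\,T/N+\delta_0(1+|y|^2)\qquad\text{for all }y.$$

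The proof is in Appendix C. Here the inflation factors are constant in time, and the required ensemble size does not involve the state or observation dimension.

## 7 Discussion

Lemma 3.2 belongs to a line of work on the implicit regularization caused by sampling. Finitely many random features raise the effective ridge (Jacot et al., 2020), and rescaling the explicit ridge removes the resulting bias in distributed sketching (Dereziński et al., 2020). Simon et al. (2023) and Ruben et al. (2024) compare models and ensembles of different sizes by adjusting the ridge so that the effective ridge stays fixed. The factors (6) make this kind of adjustment at every time step. To be iterated, it must hold as a matrix inequality at finite $N$ and for noncentral matrices, which is what the lemma provides.

Other ingredients also have precedents. The algebra behind Proposition 3.1 is the innovations factorization, and $J_t$ is the backward information matrix of smoothing theory (Kailath et al., 2000). Second-order expansions have been used to study the one-step bias of the EnKF (Sacher & Bartello, 2008) and the inversion bias of sketches (Dereziński et al., 2021). The determinant argument for Lemma 3.2(i) is close to that of Dereziński & Mahoney (2019). Majda & Tong (2018) already combine a noncentral random matrix inequality with concavity of the Riccati map. The new step is to work with the inverse covariance of the entire observation sequence, which makes stability estimates unnecessary.

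Our results have several limitations. The sequence $y$ may not adapt to the filter's random draws. We control forecasts of the observations, so the state-estimation bounds of Del Moral et al. (2026) and Cheng et al. (2026) are complementary to ours. The dimension $\bar D_t$ can be much larger than $D_t$ when many weak modes decay more slowly than they are inflated. The adaptive rule requires $J_t$ and serves mainly to identify the sharp rate, and the constant $c$ from our proof is large. Finally, the lower bounds concern the filter (3), not every forecaster with the same memory.

## 8 Conclusion

A suitably inflated ensemble Kalman filter retains the individual-sequence guarantee of the Bayesian forecaster that it approximates. Its regret is governed by $\sum_ta_tD_t/N$: each arriving degree of freedom costs about the number of unresolved ones divided by the ensemble size.

## Appendix A: The Kernel Representation

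**Proof of Proposition 3.1.** Let $E_t$ embed the $t$-th block into $\mathbb R^n$, so that $O_t=E_tH_t+O_{t+1}A_{t+1}$. Under the law defined by the forecaster, the residuals $\nu_t=y_t-H_tm_t$ are independent with laws $\mathcal N(0,\Omega_t)$. Unrolling (2) gives
$$y=\sum_t\Gamma_t\nu_t,\qquad \Gamma_t=E_t+O_{t+1}L_t.$$
The map $\nu\mapsto y$ is block lower triangular with identity diagonal, so $y$ is a nondegenerate centered Gaussian vector.

We have $L_t\Omega_t=A_{t+1}C_tH_t^\top$ and $L_t\Omega_tL_t^\top=A_{t+1}C_tA_{t+1}^\top-U_{t+1}(C_t)$. Expanding both sides therefore gives
$$\Gamma_t\Omega_t\Gamma_t^\top=E_tE_t^\top+O_tC_tO_t^\top-O_{t+1}U_{t+1}(C_t)O_{t+1}^\top.\tag{A.1}$$
Summing over $t$, the covariance of $y$ is $I+\sum_tO_t(C_t-U_t(C_{t-1}))O_t^\top=I+\hat K$. ∎

We interpolate between $K_0=K$ and $K_T=\hat K$ by defining
$$K_t=K+\sum_{s\le t}O_s(C_s-C_s^\circ)O_s^\top,\qquad \Xi_t(C)=I+K_{t-1}+O_t(C-C_t^\circ)O_t^\top .$$
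Thus $\Xi_t(C_t^\circ)=I+K_{t-1}$ and $\Xi_t(C_t)=I+K_t$.

**Lemma A.1.** *For every PSD $C$ we have $\Xi_t(C)\succ0$. There are matrices $\Phi_0$ and $\Phi$, depending only on $C_1,\dots,C_{t-1}$, such that*
$$\Xi_t(C)^{-1}=\Phi_0+\Phi\big(I+J_t^{1/2}CJ_t^{1/2}\big)^{-1}\Phi^\top.$$
*Moreover, $\det\Xi_t(C)=\det\Xi_t(0)\det(I+J_tC)$ and $O_t^\top\Xi_t(C)^{-1}O_t=J_t[C]$.*

*Proof.* Consider the forecaster that uses $C_1,\dots,C_{t-1}$, then $C$, and exact Kalman steps afterwards. By Proposition 3.1 its covariance is $\Xi_t(C)$, which is therefore positive definite.

Take $C=0$ and sum (A.1) from $t$ to $T$. This shows that the conditional covariance of $(y_t,\dots,y_T)$ given the earlier blocks is the lower right block of $I+\sum_{s>t}O_sQ_sO_s^\top$. The inverse of this conditional covariance is the lower right block of $\Xi_t(0)^{-1}$. Since $O_t$ vanishes on the earlier blocks, $O_t^\top\Xi_t(0)^{-1}O_t=J_t$.

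By polar decomposition, $\Xi_t(0)^{-1/2}O_t=VJ_t^{1/2}$, where $V^\top V$ is the projection onto the range of $J_t$. Writing $\tilde C=J_t^{1/2}CJ_t^{1/2}$, we get
$$\Xi_t(C)=\Xi_t(0)^{1/2}(I+V\tilde CV^\top)\,\Xi_t(0)^{1/2},\qquad (I+V\tilde CV^\top)^{-1}=I-VV^\top+V(I+\tilde C)^{-1}V^\top .$$
All three identities follow. ∎

**Proof of (4).** Apply the lemma with $C_s=P_s$ for all $s$. This gives
$$O_t^\top(I+K)^{-1}O_t=J_t[P_t].\tag{A.2}$$
Multiplying by $Q_t$, taking traces and summing gives $\sum_ta_t=d_{\rm eff}$. Adding the terms $O_tQ_tO_t^\top$ to $I$ in reverse time order gives $\mathcal I=\sum_t\log\det(I+J_tQ_t)$. This is at least $\sum_tb_t$, because $\log(1+z)\ge z/(1+z)$. ∎

## Appendix B: Proof of Lemma 3.2

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the $L^p$ norm. For a random matrix, $\|\cdot\|_p$ is applied to its operator norm. We use four standard facts.

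- **(F1)** A polynomial $f$ of degree at most two in Gaussian variables satisfies $\|f\|_4\le3\|f\|_2$ (Janson, 1997).
- **(F2)** For fixed $V,W$ and standard Gaussian $G$, $\mathbb E\|VGW\|\le\|V\|_F\|W\|+\|V\|\|W\|_F$ (Halko et al., 2011). By Gaussian concentration, $\|VGW\|_4$ obeys the same bound up to an absolute factor.
- **(F3)** The sample covariance $\hat V$ of $N$ independent $\mathcal N(0,V)$ vectors satisfies $\|\hat V-V\|_4\lesssim\sqrt{\|V\|\operatorname{tr}V/N}+\operatorname{tr}V/N$ (Koltchinskii & Lounici, 2017).
- **(F4)** There is a set of at most $9^m$ unit vectors in $\mathbb R^m$ over which $\|Y\|\le2\max_e|e^\top Ye|$ for all symmetric $Y$ (Vershynin, 2018).

**Part (i).** For fixed $Z\succ0$ and a random vector $x$,
$$\mathbb E\det(Z+xx^\top)=\det Z\,\big(1+\operatorname{tr}Z^{-1}\mathbb Exx^\top\big)\le\det(Z+\mathbb Exx^\top).$$
Apply this in turn to the independent columns of $X$. Their second moment matrices sum to $B$.

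**Notation for part (ii).** Let $W_0=(I+B)^{-1/2}M$, $W_1=(I+B)^{-1/2}\Sigma^{1/2}$ and $V_i=W_iW_i^\top$. Then $V_0+V_1\preceq I$, $\operatorname{tr}(V_0+V_1)=k$ and $\operatorname{tr}V_1=b$. Put
$$\Delta=(I+B)^{-1/2}(S-B)(I+B)^{-1/2}=\frac{W_0G^\top W_1^\top+W_1GW_0^\top}{\sqrt N}+W_1\Big(\frac{GG^\top}{N}-I\Big)W_1^\top,$$
and let $Y=(I+\Delta)^{-1}=(I+B)^{1/2}(I+S)^{-1}(I+B)^{1/2}$.

**Step 1: moments of $\Delta$.** The linear and quadratic parts of $\Delta$ are uncorrelated. By Wick's formula, $N$ times their expected squares are, respectively,
$$\operatorname{tr}(V_1)V_0+\operatorname{tr}(V_0)V_1+V_0V_1+V_1V_0\qquad\text{and}\qquad \operatorname{tr}(V_1)V_1+V_1^2.$$
Hence
$$N\,\mathbb E\Delta^2=\operatorname{tr}(V_1)V_0+\operatorname{tr}(V_0+V_1)V_1+V_0V_1+V_1V_0+V_1^2.\tag{B.1}$$
This identity holds for arbitrary $W_0$ and $W_1$. In our case $V_1^2\preceq V_1$. Also, $(I-V_0)V_1(I-V_0)\succeq0$ gives $V_0V_1+V_1V_0\preceq V_0V_1V_0+V_1\preceq bV_0+V_1$. Therefore
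$$N\,\mathbb E\Delta^2\preceq2bV_0+(k+2)V_1.\tag{B.2}$$
For $N\ge k+1$, (F2) and (F3) give $\|\Delta\|_4\le c_1\sqrt{(k+1)/N}$ with $c_1$ absolute.

**Step 2: quadratic forms in $Y$.** Fix a vector $x$, and let $s=x^\top\Sigma x/N$ and $\mu=|M^\top x|^2$. Since $X^\top x\sim\mathcal N(M^\top x,sI_N)$,
$$\mathbb Ee^{-x^\top Sx/2}=(1+s)^{-N/2}e^{-\mu/(2+2s)}\le(1+s+\mu/N)^{-N/2}=\mathbb Ee^{-\chi\,x^\top Bx/2},$$
where $N\chi$ is chi-square with $N$ degrees of freedom. The inequality uses $e^{-z}\le(1+2z/N)^{-N/2}$.

Let $q=\lceil k\rceil+6$, and take $c_0$ large enough that $N\ge8q$. Multiply by $(u^\top x)^{2q}$ and integrate $x$ against the standard Gaussian density. This yields
$$\mathbb E\,\frac{(u^\top(I+S)^{-1}u)^q}{\det(I+S)^{1/2}}\le\mathbb E\,\frac{(u^\top(I+\chi B)^{-1}u)^q}{\det(I+\chi B)^{1/2}}.\tag{B.3}$$
Take $u=(I+B)^{1/2}e$ for a unit vector $e$. Put $\xi=e^\top Ye$ and $R=\det(I+S)/\det(I+B)$.

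Work in an eigenbasis of $B$ with eigenvalues $\lambda_i$, and let $\theta_i=\lambda_i/(1+\lambda_i)$, so that $\sum_i\theta_i=k$. By the weighted AM–GM inequality,
$$\frac{1+\chi\lambda_i}{1+\lambda_i}=1-\theta_i+\theta_i\chi\ge\chi^{\theta_i}.$$
So (B.3) and Jensen's inequality give
$$\mathbb E[R^{-1/2}\xi^q]\le\sum_ie_i^2\,\mathbb E\chi^{-k/2-q\theta_i}\le4^q.$$
The last step holds because $0\le k/2+q\theta_i\le2q$ and $\mathbb E\chi^{-2q}=\prod_{j=1}^{2q}(1-2j/N)^{-1}\le4^q$. Part (i) gives $\mathbb ER\le1$, so by Hölder's inequality
$$\mathbb E\xi^{2q/3}\le\big(\mathbb E[R^{-1/2}\xi^q]\big)^{2/3}(\mathbb ER)^{1/3}\le4^{2q/3}.$$
That is, $\|e^\top Ye\|_p\le4$ for $p=2q/3\ge\max(4,2k/3)$.

**Step 3: the norm of $Y$.** Split the space according to whether $\lambda_i>1$. The norm of the PSD matrix $Y$ is at most the sum of the norms of its two diagonal blocks. The block with $\lambda_i\le1$ has norm at most 2, since $Y\preceq I+B$. The other block has dimension at most $2k$. By (F4) and Step 2, its $L^p$ norm is at most $2\cdot9^{2k/p}\cdot4\le8\cdot9^3$. Hence $\|Y\|_4\le c_2$ with $c_2$ absolute.

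**Step 4: conclusion.** We have $Y=I-\Delta+\Delta Y\Delta$, $\mathbb E\Delta=0$ and $\|Y\|\le1+\|Y\|\|\Delta\|$. For a unit vector $e$, Hölder's inequality gives
$$\mathbb E\,e^\top Ye\le1+\mathbb E|\Delta e|^2+\big\||\Delta e|^2\big\|_2\,\|Y\|_4\,\|\Delta\|_4 .$$
Minkowski's inequality and (F1), applied to each coordinate of $\Delta e$, give $\||\Delta e|^2\|_2\le9\,\mathbb E|\Delta e|^2$. Choose $c_0$ so large that $9c_1c_2/\sqrt{c_0}\le1/2$. Then, by (B.2),
$$\mathbb EY\preceq I+\tfrac32\mathbb E\Delta^2\preceq I+\Psi,\qquad \Psi=\tfrac{3b}{N}V_0+\tfrac{3(k+2)}{2N}V_1 .$$
Since $0\preceq\Psi\prec I$, we have $I+\Psi\preceq(I-\Psi)^{-1}$. Conjugating by $(I+B)^{-1/2}$ proves (ii). ∎

## Appendix C: Proof of Theorem 4.1 and Its Corollaries

Take $c=\max(16,2c_0)$. Then $\kappa_t\le\bar\kappa_t\le4/3$ and $\rho_t\le4/3$. Write $\hat a_t=\operatorname{tr}(Q_tJ_t[C_t^\circ])$. Since $C_t^\circ\succeq Q_t$, both rules satisfy $\hat a_t\le\beta_t\le\bar\beta_t$.

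**Part (a).** We first show that for every deterministic PSD matrix $\Theta$,
$$\mathbb E\det(I+\Theta B_t)\le\exp\big(\tfrac43\operatorname{tr}\Theta\bar P_t\big).\tag{C.1}$$
For $t=1$ this holds because $B_1=\rho_1Q_1$ and $\bar P_1=Q_1$.

For $t>1$, let $L$ be the gain in (2) computed from $\bar P_{t-1}$, and let $F=A_t-LH_{t-1}$. Completing the square in $L$ shows that $U_t(C)\preceq FCF^\top+LL^\top$ for all PSD $C$, with equality at $C=\bar P_{t-1}$. With $\Sigma=\bar\kappa_tLL^\top+Q_t$, we obtain
$$B_t\preceq\bar\kappa_tFC_{t-1}F^\top+\tfrac43\Sigma,\qquad \bar P_t=\bar\kappa_tF\bar P_{t-1}F^\top+\Sigma .$$
Set $\Theta'=\bar\kappa_tF^\top\Theta F$. Monotonicity and concavity of $\log\det$ give
$$\det(I+\Theta B_t)\le\exp\big(\tfrac43\operatorname{tr}\Theta\Sigma\big)\det(I+\Theta'C_{t-1}).$$
Lemma 3.2(i), applied conditionally to $\Theta'^{1/2}X_{t-1}$, gives $\mathbb E\det(I+\Theta'C_{t-1})\le\mathbb E\det(I+\Theta'B_{t-1})$. Since $\operatorname{tr}\Theta\Sigma+\operatorname{tr}\Theta'\bar P_{t-1}=\operatorname{tr}\Theta\bar P_t$, (C.1) follows by induction.

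Let $\Pi$ project onto the eigenvectors of $J_t^{1/2}\bar P_tJ_t^{1/2}$ with eigenvalue at most 1. Let $j$ be the corank of $\Pi$, and take $\Theta=J_t^{1/2}\Pi J_t^{1/2}$. Since $\min(z,1)\le2z/(1+z)$, we have $j+\operatorname{tr}\Theta\bar P_t\le2\bar D_t$. Cauchy interlacing and $z/(1+z)\le\min(1,\log(1+z))$ give
$$\operatorname{Df}_t(B_t)\le j+\log\det(I+\Theta B_t).$$
Thus (C.1) implies $\mathbb Ee^{\operatorname{Df}_t(B_t)}\le e^{3\bar D_t}$. Markov's inequality and a union bound prove the first claim. The second holds because $\operatorname{Df}_t\le d$.

**Part (b).** Let $\mathcal G_t\in\mathcal F_{t-1}$ be the event that $\operatorname{Df}_s(B_s)\le r_s$ for all $s\le t$. On $\mathcal G_t$, apply Lemma 3.2(ii) to $J_t^{1/2}X_t$, conditionally on $\mathcal F_{t-1}$. Its parameters satisfy
$$k=\operatorname{Df}_t(B_t)\le r_t,\qquad b=\rho_t\operatorname{tr}(Q_tJ_t[B_t])\le\tfrac43\hat a_t\le\tfrac43\beta_t .$$
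Hence $N\ge c_0(k+1)$, $3b\le4\beta_t$ and $3(k+2)/2\le4r_t$. By (6), each deflation factor in the lemma, multiplied by the corresponding inflation factor, is at least 1. Therefore, on $\mathcal G_t$,
$$\mathbb E\big[(I+J_t^{1/2}C_tJ_t^{1/2})^{-1}\mid\mathcal F_{t-1}\big]\preceq(I+J_t^{1/2}C_t^\circ J_t^{1/2})^{-1}.$$
By Lemma A.1 and the inclusion $\mathcal G_t\subseteq\mathcal G_{t-1}$,
$$\mathbb E\big[\mathbf 1_{\mathcal G_t}(I+K_t)^{-1}\mid\mathcal F_{t-1}\big]\preceq\mathbf 1_{\mathcal G_{t-1}}(I+K_{t-1})^{-1}.$$
Iterating, and using $\mathcal G\subseteq\mathcal G_t$, we obtain
$$\mathbb E\big[\mathbf 1_{\mathcal G}(I+K_t)^{-1}\big]\preceq(I+K)^{-1}\qquad(0\le t\le T).\tag{C.2}$$
The case $t=T$ is (b).

**Part (c).** Let $\ell_t(C)=\log\det(I+J_tC)$. By Lemma A.1,
$$\log\det(I+\hat K)-\mathcal I=\underbrace{\sum_t\big[\ell_t(C_t)-\ell_t(B_t)\big]}_{S_1}+\underbrace{\sum_t\big[\ell_t(B_t)-\ell_t(C_t^\circ)\big]}_{S_2}.$$
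Lemma 3.2(i) and successive conditioning give $\mathbb Ee^{S_1}\le1$. By Jensen's inequality, $\mathbb E[S_1\mid\mathcal G]\le-\log(1-\delta)\le2\delta$.

The function $\ell_t$ is concave with gradient $J_t[C]$. On $\mathcal G$ we have $\operatorname{Df}_t(C_t^\circ)\le r_t$, so
$$\ell_t(B_t)-\ell_t(C_t^\circ)\le(\kappa_t-1)\operatorname{Df}_t(C_t^\circ)+(\rho_t-1)\hat a_t\le\frac{16\beta_t}{3N}r_t+\frac{16r_t}{3N}\beta_t\le\frac{11r_t\beta_t}{N}.$$

Next, $\mathbb E[\beta_t\mid\mathcal G]\le2\omega_t$. This is immediate for the fixed rule. For the adaptive rule, conjugate (C.2) at index $t-1$ by $O_t$. Lemma A.1 and (A.2) turn the result into $\mathbb E[\mathbf 1_{\mathcal G}J_t[C_t^\circ]]\preceq J_t[P_t]$. Hence $\mathbb E[\mathbf 1_{\mathcal G}\hat a_t]\le a_t$, and the claim follows from $\mathbb P(\mathcal G)\ge1/2$. Altogether,
$$\mathbb E[\log\det(I+\hat K)\mid\mathcal G]\le\mathcal I+2\delta+\frac{22}{N}\sum_tr_t\omega_t.\tag{C.3}$$
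Part (b) and $1/(1-\delta)\le1+2\delta$ give
$$\mathbb E[y^\top(I+\hat K)^{-1}y\mid\mathcal G]\le(1+2\delta)\mathcal L(y).\tag{C.4}$$
Substituting (C.3) and (C.4) into (5) proves (7). ∎

**Proof of Corollary 4.5.** With $\nu_t=y_t-H_tm_t$ and $\Omega_t\ge1$,
$$(y_t-\hat y_t)^2\le\min(\nu_t^2,4)\le\nu_t^2/\Omega_t+4(1-1/\Omega_t)\le\nu_t^2/\Omega_t+4\log\Omega_t .$$
By Proposition 3.1, the right side sums to $y^\top(I+\hat K)^{-1}y+4\log\det(I+\hat K)$. Now apply (C.3), (C.4) and $\sum_t\omega_t\le\mathcal I$. ∎

**Proof of Corollary 6.1.** Work in the given coordinates. The columns $O_t''$ of $O_t$ that belong to $x''$ satisfy $\|O_t''\|^2\le\sum_{i\ge0}(1-\alpha)^i=1/\alpha$. For PSD $C$, the matrix $O_tC^{1/2}$ is therefore the sum of a matrix of rank at most $j$ and a matrix of squared Frobenius norm at most $\operatorname{tr}C''/\alpha$. Since $J_t\preceq O_t^\top O_t$,
$$\operatorname{Df}_t(C)\le j+\operatorname{tr}C''/\alpha .$$
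In particular, $b_t\le\beta\le r$.

The condition $N\ge8\beta/\alpha$ gives $\bar\kappa_t(1-\alpha)\le1-\alpha/2$. Since $U_t(C)\preceq A_tCA_t^\top$, induction gives $\operatorname{tr}\bar P_t''\le2\tau/\alpha$. Hence $\bar D_t\le j+2\tau/\alpha^2$. Apply Theorem 4.1 and $\mathcal L(y)\le|y|^2$. ∎

**Perturbed observations.** In this variant $M_t=(A_t-L_{t-1}H_{t-1})X_{t-1}$, and the noise covariance in (3) is $Q_t+L_{t-1}L_{t-1}^\top$. This covariance and $M_tM_t^\top$ still sum to $C_t^\circ$. With $\beta_t=r_t$ we have $B_t=\kappa_tC_t^\circ$, exactly as for the square-root filter. The only change in the proof is that in part (b) the bound $3b\le4\beta_t$ now follows from $b\le k\le r_t$.

## Appendix D: Proof of Theorems 5.1 and 5.2

Let $\tilde O_t=(I+K)^{-1/2}O_t$ and
$$Z=(I+K)^{-1/2}(\hat K-K)(I+K)^{-1/2}=\sum_t\tilde O_t(C_t-C_t^\circ)\tilde O_t^\top .$$
Then $I+Z\succ0$, and all moments of $Z$ are finite.

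**Proof of Theorem 5.1.** Without inflation, the summands of $Z$ are martingale differences, so $\mathbb EZ=0$. Since $K\ne0$, some $\tilde O_tQ_t\tilde O_t^\top$ is nonzero, and (B.1) gives $\mathbb E\|Z\|_F^2>0$. Choose a unit vector $e$ with $\mathbb P(Ze\ne0)>0$. Then
$$\mathbb E\,e^\top(I+Z)^{-1}e=1+\mathbb E\,(Ze)^\top(I+Z)^{-1}Ze>1 .$$
Take $y=s(I+K)^{1/2}e$ in (5) and let $s\to\infty$. The determinant term is at least $-\mathcal I/2$, because $\det(I+\hat K)=\prod_t\det\Omega_t\ge1$. ∎

For Theorem 5.2, we average (5) over $y\sim\mathcal N(0,I+K)$:
$$\mathbb E_y\operatorname{Reg}(y)=\tfrac12\operatorname{tr}\psi(Z),\qquad \psi(z)=\log(1+z)-\frac{z}{1+z}.\tag{D.1}$$
Here $\psi(z)=z^2/2+O(|z|^3)$ near zero, and $\psi(z)\gtrsim\min(z^2,1)$ on $(-1,\infty)$.

**Proof of Theorem 5.2(a).** Constants in this proof may depend on the model. Each $U_t$ is locally Lipschitz on the PSD cone, with a constant that is polynomial in the norms of its arguments. By (3) and induction on $t$, both $B_t$ and $C_t$ are within $O(N^{-1/2})$, in every $L^p$, of a deterministic matrix that tends to $P_t$.

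Split $Z=Z_1+Z_2$, where
$$Z_1=\sum_t\tilde O_t(C_t-B_t)\tilde O_t^\top,\qquad Z_2=\sum_t\tilde O_t\big[(\kappa_t-1)U_t(C_{t-1})+(\rho_t-1)Q_t\big]\tilde O_t^\top .$$
The assumption on the inflation gives $Z_2=z_N+o(N^{-1/2})$ in $L^4$, for deterministic matrices $z_N\to0$.

The summands of $Z_1$ are martingale differences of size $O(N^{-1/2})$ in $L^4$. Apply (B.1) to each, with $W_0=\sqrt{\kappa_t}\,\tilde O_tM_t$ and $W_1=\sqrt{\rho_t}\,\tilde O_tQ_t^{1/2}$. Every term of (B.1) has nonnegative trace. Keeping only the second term and using (A.2),
$$N\,\mathbb E\|Z_1\|_F^2\ge\sum_ta_t\,\mathbb E\operatorname{tr}\big(B_tJ_t[P_t]\big)\longrightarrow\sum_ta_tD_t .$$
So $W=\sqrt N(Z-z_N)$ is bounded in $L^4$, with $\mathbb EW\to0$ and $\liminf\mathbb E\|W\|_F^2\ge\sum_ta_tD_t$.

Fix $\eta\in(0,1)$ and choose $\eta'>0$ such that $\psi(z)\ge(1-\eta)z^2/2$ for $|z|\le\eta'$. The event $\mathcal A=\mathcal G_N\cap\{\|Z\|\le\eta'\}$ has probability tending to 1. A second moment is at least a variance, so
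$$N\,\mathbb E[\|Z\|_F^2\mid\mathcal A]\ge\mathbb E[\|W\|_F^2\mid\mathcal A]-\|\mathbb E[W\mid\mathcal A]\|_F^2=\mathbb E\|W\|_F^2-o(1).$$
The last step uses the $L^4$ bound. Since $\psi\ge0$, (D.1) gives the lower bound with a factor $1-\eta$. Now let $\eta\to0$.

For the converse, the $L^4$ estimate for $B_t$ and Markov's inequality give $\delta=O(N^{-2})$ when $r_t=D_t+2$. Average (7) over $y$, using $\mathbb E\mathcal L(y)=n$. ∎

**Proof of Theorem 5.2(b).** Here $K=I$, and $Z$ is block diagonal with blocks $(\rho_tG_tG_t^\top/N-I)/2$. Let $s$ be a uniformly chosen eigenvalue of $G_tG_t^\top/N$. It has mean 1 and variance $v=(d+1)/N\le2$, and (F3) gives $\mathbb E(s-1)^4\lesssim v^2$.

Conditionally on $\mathcal F_{t-1}$, the variable $\zeta=\rho_ts-1$ satisfies
$$\mathbb E\zeta^2=\rho_t^2v+(\rho_t-1)^2\ge v,\qquad \mathbb E\zeta^4\lesssim(\mathbb E\zeta^2)^2 .$$
By the Paley–Zygmund inequality, $\zeta^2\ge v/2$ with probability at least an absolute constant. Hence $\mathbb E\psi(\zeta/2)\gtrsim v$. By (D.1),
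$$\mathbb E\operatorname{Reg}(y)\gtrsim Tdv\ge4D\,d_{\rm eff}/N.\qquad∎$$
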